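\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Sig}{\widehat{\boldsymbol{\Sigma}}_T}
\newcommand{\Loss}{\hat{\mathcal{L}}}
\DeclareMathOperator{\vect}{vec}

\title{One Orthogonal Projection Gives the Sharpness of\\ Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

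\begin{document}
\maketitle

\begin{abstract}
The sharpness of a minimum, that is, the largest eigenvalue of the Hessian of the loss there, decides which learning rates are stable near it. Kamber and Parhi recently found the sharpness of every global minimum of a sufficiently wide single-layer linear recurrent network. Their proof differentiates the loss twice and then cancels the second derivatives of the Markov parameters. In this note, we prove their formula without producing those terms. The predictions of the network fill a linear subspace, so the Pythagorean theorem writes the excess loss as an exact square. The first-order term of a matrix product then gives the whole Hessian. The argument takes three short paragraphs and makes no assumption on the data. With a classical realization theorem, it also extends the formula to networks of about half the width.
\end{abstract}

\noindent\textbf{Keywords:} linear recurrent networks, sharpness, least squares, Markov parameters, length generalization

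\section{Introduction}

A recurrent model is trained on sequences of bounded length, but it can be run on sequences of any length. Two global minima of the training loss may therefore agree up to the training horizon and behave very differently afterwards. The learning rate $\eta$ takes part in choosing between them, because a minimum is linearly stable for gradient descent only if its sharpness is at most $2/\eta$ \citep{wu2018}.

\citet{kp2026} studied this choice for a single-layer linear recurrent neural network (RNN) with token dimension $m$, training horizon $T$, and hidden dimension $d\ge mT$. Their main theorem (Theorem~11 of that paper) expresses the sharpness of any global minimum through the Jacobian of the Markov parameters. For a least-squares problem that is fitted exactly, such a formula is immediate. Next tokens, however, are noisy, so the residual is generally nonzero, and one must show that it contributes nothing to the Hessian.

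In this note, we remove the residual before taking any derivative. We fix the notation in Section~\ref{sec:setup}, state the results in Section~\ref{sec:main}, and compare the proofs in Section~\ref{sec:discussion}. The complete proof of the sharpness formula is Appendix~\ref{app:sharpness}.

\subsection{Contributions}

\begin{itemize}
\item We reprove the sharpness formula at full strength, including the explicit Jacobian, using only the Pythagorean theorem and the product rule (Theorem~\ref{thm:sharpness}). No second derivative of the network is needed.
\item We give a brief proof of the other theorem of \citet{kp2026}, which prescribes the characteristic polynomial of a global minimizer (Theorem~\ref{thm:charpoly}).
\item As a by-product, we weaken the hypothesis of the sharpness formula from $d\ge mT$ to $d\ge m\lceil T/2\rceil$, and we show that the formula can fail below this width (Proposition~\ref{prop:half} and Remark~\ref{rem:example}).
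\end{itemize}

\subsection{Related Work}

\paragraph{Hessians of Linear Networks.}
\citet[Lemma~3]{mm2020} described the Hessian at the global minima of deep linear feedforward networks. The shortest derivation we know is the chain-rule argument used by \citet[Section~2]{fang2026}: the gradient with respect to the end-to-end matrix vanishes, so only the Gauss--Newton part of the Hessian survives. For linear RNNs, \citet{fm2020} and \citet{zo2024} computed Hessians at minima that fit the target exactly. Our proof reduces the noisy problem to that situation. The reduction is the textbook orthogonal decomposition of a least-squares loss, and the resulting centered loss also appears in \citet[Section~5]{fang2026}. We claim no novelty for this tool.

\paragraph{Realization Theory.}
Shift registers and companion matrices are standard in linear system theory \citep{kailath1980}. \citet{ck2022} used a shift matrix to build RNNs that fit their training data and extrapolate poorly. The shift register in Appendix~\ref{app:sharpness} is also used by \citet{kp2026}, and Appendix~\ref{app:charpoly} is their companion construction written in terms of polynomials. The Hankel construction in Appendix~\ref{app:half} is a special case of the method of \citet{hk1966}; see also \citet{tether1970}. We verify each construction directly.

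\section{Notation, Problem Setup, and Preliminaries}
\label{sec:setup}

The symbols $\otimes$, $\|\cdot\|_F$, and $\sigma_{\max}$ stand for the Kronecker product, the Frobenius norm, and the largest singular value. The operator $\vect$ stacks the columns of a matrix. Applied to a triple of matrices, it stacks their three vectorizations in order.

\subsection{Problem Setup}

The data are $N$ arbitrary sequences $(\y_0^{(i)},\dots,\y_T^{(i)})$ of vectors in $\R^m$. The network has parameters $\btheta=(\W_1,\W_2,\W_3)\in\R^{d\times d}\times\R^{d\times m}\times\R^{m\times d}$ and computes
\[
\mathbf{h}_0=\mathbf{0},\qquad
\mathbf{h}_{k+1}=\W_1\mathbf{h}_k+\W_2\y_k,\qquad
\hat{\y}_{k+1}=\W_3\mathbf{h}_{k+1}.
\]
Its Markov parameters are $\M_k(\btheta):=\W_3\W_1^k\W_2$, and $\bPhi_T(\btheta):=[\M_0(\btheta)\ \cdots\ \M_{T-1}(\btheta)]$.

For $0\le k<T$, let $\mathbf{z}_k\in\R^{mT}$ be the stacked history $(\y_k,\dots,\y_0,\mathbf{0},\dots,\mathbf{0})$. Let $\Z\in\R^{mT\times NT}$ and $\Y_+\in\R^{m\times NT}$ have the columns $\mathbf{z}_k^{(i)}$ and $\y_{k+1}^{(i)}$, listed in the same order. Unrolling the recurrence gives $\hat{\y}_{k+1}=\bPhi_T(\btheta)\mathbf{z}_k$. Thus $\bPhi_T(\btheta)\Z$ is the matrix of all predictions, and the training loss is
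\begin{equation}
\label{eq:loss}
\Loss(\btheta):=\frac1{NT}\sum_{i=1}^N\sum_{k=0}^{T-1}\big\|\y^{(i)}_{k+1}-\hat{\y}^{(i)}_{k+1}\big\|_2^2
=\frac1{NT}\big\|\Y_+-\bPhi_T(\btheta)\Z\big\|_F^2 .
\end{equation}
We write $\Omega$ for the set of its global minimizers. We also put $\Sig:=\frac1{NT}\Z\Z^\top$, which is allowed to be singular.

\subsection{Preliminaries}

We use two elementary facts. The first is $\vect(\mathbf{A}\mathbf{X}\mathbf{B})=(\mathbf{B}^\top\otimes\mathbf{A})\vect(\mathbf{X})$. The second is the Pythagorean theorem: if $V$ is a linear subspace of a Euclidean space and $\mathbf{p}^*$ is the point of $V$ nearest to $\y$, then $\y-\mathbf{p}^*$ is orthogonal to $V$, and so
\[
\|\y-\mathbf{p}\|^2-\|\y-\mathbf{p}^*\|^2=\|\mathbf{p}-\mathbf{p}^*\|^2\qquad\text{for all }\mathbf{p}\in V.
\]

\section{Sharpness and Spectrum of Global Minima}
\label{sec:main}

Part (ii) below is the theorem of \citet{kp2026}, and part (i) is the identity from which we obtain it.

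\begin{theorem}
\label{thm:sharpness}
Let $d\ge mT$ and $\btheta^*=(\W_1,\W_2,\W_3)\in\Omega$.
\begin{enumerate}
\item[(i)] For every $\btheta$,
\begin{equation}
\label{eq:square}
\Loss(\btheta)-\Loss(\btheta^*)
=\Big\|\big(\Sig^{1/2}\otimes\I_m\big)\vect\big(\bPhi_T(\btheta)-\bPhi_T(\btheta^*)\big)\Big\|_2^2 .
\end{equation}
\item[(ii)] The Jacobian $\K^*$ of $\vect\bPhi_T$ at $\btheta^*$ has, for $k=0,\dots,T-1$, the block rows
\begin{equation}
\label{eq:K}
\left[\ \sum_{\ell=0}^{k-1}\big(\W_1^{k-1-\ell}\W_2\big)^{\top}\otimes\W_3\W_1^{\ell}
\qquad \I_m\otimes\W_3\W_1^k
\qquad \big(\W_1^k\W_2\big)^{\top}\otimes\I_m\ \right],
\end{equation}
where the empty sum is zero, and
\begin{equation}
\label{eq:sharp}
\lambda_{\max}\big(\nabla^2\Loss(\btheta^*)\big)
=2\,\sigma_{\max}^2\Big(\big(\Sig^{1/2}\otimes\I_m\big)\K^*\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharpness}. The point is that \eqref{eq:square} is the square of a quantity that vanishes at $\btheta^*$. The quadratic term of such a square depends only on the linear term of that quantity.

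Identity \eqref{eq:square} also shows that all global minimizers share the same $\bPhi_T$ when $\Sig$ is nonsingular. Their recurrent spectra, in contrast, are unconstrained.

\begin{theorem}[{\citealp[Theorem~10]{kp2026}}]
\label{thm:charpoly}
Let $d\ge mT$. Every real monic polynomial of degree $d$ is the characteristic polynomial of $\W_1$ for some $(\W_1,\W_2,\W_3)\in\Omega$.
\end{theorem}

Appendix~\ref{app:charpoly} proves this by letting $\W_1$ act as multiplication by the variable modulo the given polynomial.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with Earlier Proofs.}
\citet{kp2026} first establish surjectivity of $\bPhi_T$, in the two cases $d=mT$ and $d>mT$, and derive the normal equation. They then develop second directional derivatives of matrix functions, expand the second derivative of the loss into traces, and cancel the terms that contain the second derivative of $\bPhi_T$.

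The chain-rule argument for feedforward networks shortens this. Write $\Loss=f\circ\boldsymbol{\phi}$, where $\boldsymbol{\phi}=\vect\bPhi_T$ has Jacobian $\K$ and $f$ is quadratic. Then
\[
\nabla^2\Loss=\K^\top(\nabla^2f)\,\K+\sum_j(\partial_jf)\,\nabla^2\phi_j .
\]
That route has five ingredients: a realization, the first-order condition for $f$, the second-order chain rule, the Hessian of $f$, and the Jacobian. Ours keeps the first and the last, and replaces the other three by the Pythagorean theorem. The orthogonality we use is the geometric form of the first-order condition. The saving comes from applying it to the loss itself, so that there is no second-order term to compute or cancel.

\paragraph{The Role of the Width.}
The proof uses $d\ge mT$ only to know that $\bPhi_T(\btheta^*)$ solves the unconstrained least-squares problem. For this it is enough that the range of $\bPhi_T$ be dense, which already happens at a smaller width.

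\begin{proposition}
\label{prop:half}
The conclusions of Theorem~\ref{thm:sharpness} hold for every $\btheta^*\in\Omega$ whenever $d\ge m\lceil T/2\rceil$.
\end{proposition}

The proof is in Appendix~\ref{app:half}, and the two theorems do not depend on it. For $d<mT$ we do not assert that a minimizer exists. The next example shows that some condition on the width is necessary.

\begin{remark}
\label{rem:example}
Take $m=d=1$ and $T=3$, so that $d=m\lceil T/2\rceil-1$. For the two sequences $(0,0,1,8)$ and $(1,0,0,-1)$ and $\btheta=(a,b,c)$, we have $6\Sig=\operatorname{diag}(2,1,1)$ and
\[
6\Loss=33+2(bc-4)^2+(abc)^2+(1+a^2bc)^2 .
\]
This is at least $34$ if $bc\ge0$ and at least $65$ otherwise, so $(0,2,2)\in\Omega$. At $(\alpha,2+\beta,2+\gamma)$, it equals $34+24\alpha^2+8(\beta+\gamma)^2$ up to cubic terms, so the sharpness is $8$. The matrix $\K^*$ has rows $(0,2,2)$, $(4,0,0)$, and $(0,0,0)$, so the right side of \eqref{eq:sharp} is $16/3$.
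\end{remark}

\section{Conclusion}

Training a wide linear RNN to optimality projects the targets orthogonally onto a linear subspace. This makes the excess loss an exact square, and the sharpness formula of \citet{kp2026} follows from a first-order expansion. The same reasoning applies to any smooth model, trained with the squared error, whose predictions are dense in a linear subspace.

\appendix

\section{Proof of Theorem~\ref{thm:sharpness}}
\label{app:sharpness}

\begin{proof}
\emph{The predictions fill a subspace.}
Every prediction matrix lies in the linear space $V:=\{\bPhi\Z:\bPhi\in\R^{m\times mT}\}$. Conversely, take the network that at each step moves its state down by $m$ coordinates and writes the new token in the top $m$. Since $d\ge mT$, its state $\mathbf{h}_{k+1}$ is $\mathbf{z}_k$ padded with zeros for every $k<T$. With the output matrix $[\bPhi\ \ \mathbf{0}]$, it predicts $\bPhi\Z$. So every point of $V$ is attained.

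\medskip
\emph{The excess loss is a square.}
It follows from \eqref{eq:loss} that $\bPhi_T(\btheta^*)\Z$ is the point of $V$ nearest to $\Y_+$. With $\boldsymbol{\Delta}:=\bPhi_T(\btheta)-\bPhi_T(\btheta^*)$, the Pythagorean theorem gives
\[
\Loss(\btheta)-\Loss(\btheta^*)=\tfrac1{NT}\|\boldsymbol{\Delta}\Z\|_F^2=\big\|\boldsymbol{\Delta}\Sig^{1/2}\big\|_F^2 ,
\]
which is \eqref{eq:square} after vectorization.

\medskip
\emph{A first-order expansion suffices.}
Let $\btheta=\btheta^*+(\U_1,\U_2,\U_3)$ and $\mathbf{u}:=\vect(\U_1,\U_2,\U_3)$. The part of $(\W_3+\U_3)(\W_1+\U_1)^k(\W_2+\U_2)$ that is linear in $\mathbf{u}$ is
\[
\sum_{\ell=0}^{k-1}\W_3\W_1^{\ell}\,\U_1\,\W_1^{k-1-\ell}\W_2+\W_3\W_1^k\,\U_2+\U_3\,\W_1^k\W_2 .
\]
Its vectorization is the block row \eqref{eq:K} applied to $\mathbf{u}$. This identifies $\K^*$ and gives $\vect\boldsymbol{\Delta}=\K^*\mathbf{u}+O(\|\mathbf{u}\|_2^2)$. With $\mathbf{A}:=(\Sig^{1/2}\otimes\I_m)\K^*$, identity \eqref{eq:square} becomes
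\[
\Loss(\btheta)=\Loss(\btheta^*)+\|\mathbf{A}\mathbf{u}\|_2^2+O(\|\mathbf{u}\|_2^3).
\]
The Hessian of the polynomial $\Loss$ at $\btheta^*$ is therefore $2\mathbf{A}^\top\mathbf{A}$, whose largest eigenvalue is $2\sigma_{\max}^2(\mathbf{A})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:charpoly}}
\label{app:charpoly}

\begin{proof}
Let $p$ be the given polynomial. Identify $\R^d$ with $\R[s]/(p)$ through the basis $1,s,\dots,s^{d-1}$, and let $\W_1$ be multiplication by $s$. Its minimal polynomial is $p$, which has degree $d$ and is thus also its characteristic polynomial.

Let $\bPhi=[\M_0\ \cdots\ \M_{T-1}]$ minimize $\|\Y_+-\bPhi\Z\|_F$, and let $\mathbf{e}_0,\dots,\mathbf{e}_{m-1}$ be the standard basis of $\R^m$. Define
\[
\W_2\mathbf{e}_j:=s^{jT},\qquad \W_3s^{jT+k}:=\M_k\mathbf{e}_j\qquad(0\le j<m,\ \ 0\le k<T),
\]
with $\W_3$ zero on the other basis vectors. This is well defined because the exponents $jT+k$ are distinct and less than $mT\le d$. Then $\W_3\W_1^k\W_2\mathbf{e}_j=\W_3s^{jT+k}=\M_k\mathbf{e}_j$. Hence $\bPhi_T(\btheta)=\bPhi$, and $\btheta\in\Omega$ by \eqref{eq:loss}.
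\end{proof}

\section{Proof of Proposition~\ref{prop:half}}
\label{app:half}

\begin{proof}
Let $q:=\lceil T/2\rceil$. For matrices $\M_0,\dots,\M_{2q-1}\in\R^{m\times m}$, form the block Hankel matrices $\bH:=(\M_{i+j})$ and $\bH':=(\M_{i+j+1})$, where $0\le i,j<q$. The polynomial $\det\bH$ is nonzero when $\M_{q-1}=\I_m$ and all other $\M_k$ vanish. Hence $\bH$ is invertible for a dense set of sequences. We realize each such sequence in dimension $mq$; a larger $d$ is reached by padding with zeros.

Let $\E_0,\dots,\E_{q-1}$ be the block columns of $\I_{mq}$, and set
\[
\W_1:=\bH^{-1}\bH',\qquad \W_2:=\E_0,\qquad \W_3:=\E_0^\top\bH .
\]
For $j<q-1$, the Hankel structure gives $\bH'\E_j=\bH\E_{j+1}$ and $\E_j^\top\bH'=\E_{j+1}^\top\bH$. By induction, $\W_1^j\W_2=\E_j$ and $\W_3\W_1^i=\E_i^\top\bH$ for $0\le i,j<q$. Therefore
\[
\W_3\W_1^{i+j}\W_2=\E_i^\top\bH\E_j=\M_{i+j},\qquad
\W_3\W_1^{i+j+1}\W_2=\E_i^\top\bH'\E_j=\M_{i+j+1},
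\]
which covers all indices from $0$ to $2q-1$.

Since $T\le2q$, the range of $\bPhi_T$ is dense in $\R^{m\times mT}$, so the prediction matrices are dense in $V$. By continuity, $\bPhi_T(\btheta^*)\Z$ is again the point of $V$ nearest to $\Y_+$. The last two steps of Appendix~\ref{app:sharpness} now apply unchanged.
\end{proof}

\end{document}
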